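\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\sR}{\mathfrak R}
\newcommand{\tO}{\widetilde O}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Sample Complexity for Quadratic Bandits with Unknown Hessian:\\ Sharp Constants and Finite-Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex quadratic on the unit ball of $\R^d$ from $T$ noisy function values. Yu, Wang, Huang, Lei and Lee showed that the optimal simple regret is asymptotic to $\frac12(\Tr A^{-1/2})^2/T$ when the Hessian $A$ is known, and that an algorithm without this knowledge comes within a constant factor. We determine the cost of not knowing $A$ in two regimes. First, we find the exact asymptotic constant, which is the value of an extremal problem for quadratic maps of the ball. One Hessian-independent algorithm attains it for every $A$, and no algorithm beats it on a set of positive measure. It lies between four and eight times the known-Hessian constant, and both ends are sharp. Second, for a Hessian of rank $r$ with smallest nonzero eigenvalue $\lambda$, we show that after $\tO(rd^2(1+\lambda^{-2}))+\|A\|$ samples the optimal regret has order $(\Tr A^{-1/2})^2/T+(d-r)^4/(\lambda^3T^2)$. Our upper bounds need only a bound on the noise variance.
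\end{abstract}

\section{Introduction}

In zeroth-order stochastic optimization, a learner must locate the minimum of a function from noisy evaluations. Quadratic objectives are the basic case in which to study the effect of curvature. Shamir \cite{shamir} established the worst-case rate $d^2/T$ for strongly convex quadratics. Yu, Wang, Huang, Lei and Lee \cite{yu23} refined it to the sharp asymptotics $\frac12(\Tr A^{-1/2})^2/T$ for a learner who is given the Hessian $A$.

A learner who cannot evaluate gradients will rarely be given the Hessian. For this case, \cite{yu23} constructs an algorithm with regret $O((\Tr A^{-1/2})^2/T)$ as $T\to\infty$. That result leaves the constant unspecified and does not say when the rate takes effect. Two questions remain.
\begin{itemize}
\item What is the best asymptotic constant for an algorithm that does not know the Hessian?
\item What is the optimal regret at a finite horizon, and how many samples are needed to reach the known-Hessian rate?
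\end{itemize}
We answer the first question completely. The optimal regret is $\Gamma(A)^2/(2T)$ to first order, where $\Gamma(A)$ is defined in \eqref{eq:gamma} below. The price of adaptation is always a factor between $4$ and $8$, and the best constant in the $O(\cdot)$ of \cite{yu23} is exactly $4$ in every dimension. We answer the second question up to absolute constants, for every spectrum and every horizon past an explicit threshold. The answer contains a term of order $T^{-2}$ that is absent when $A$ is known. In rank one, this term dominates until $T$ reaches order $d^4/\lambda^2$.

\paragraph{Related works.}
Later work treats strongly convex functions with a Lipschitz Hessian, where the rate is $T^{-2/3}$ \cite{yu24}. Hong, Lee and Yu \cite{hong} find the Hessian dependence for that class, asymptotically and up to constants. To our knowledge, \cite{yu23} remains the best Hessian-dependent result for quadratics.

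Locally optimal designs for the extremum or the slope of a quadratic regression have a long history \cite{chaloner,melas,dette}. Our final sampling scheme uses the duality of Elfving \cite{elfving} and Studden \cite{studden} from that literature. Our estimates of $\Gamma$ use the inscribed ellipses of Sarantopoulos \cite{sarantopoulos} and a pointwise form of Kellogg's inequality \cite{kellogg} in degree two. The lower bounds use the van Trees inequality \cite{gill} and Le Cam's principle that superefficiency is confined to null sets \cite{lecam}. The noisy power method is analyzed in \cite{hardt} and was applied to quadratic bandits in \cite{huang}; see also \cite{lattimore}. From \cite{yu23} we borrow energy allocation, truncation, descent with a rough Hessian estimate, and projection in the Hessian norm.

\section{Problem Formulation and Main Results}

We use the model of \cite{yu23}. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_H^2=v\tp Hv$, and $\B_d$ for the closed unit ball of $\R^d$. For a nonzero positive semidefinite (PSD) matrix $A$, let $\mathcal F(A)$ consist of the functions
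\[
f(x)=\tfrac12(x-x_0)\tp A(x-x_0),\qquad x_0\in\B_d .
\]
At each time $t<T$, an adaptive and possibly randomized algorithm $\mathcal A$ chooses $x_t\in\B_d$ and observes $y_t=f(x_t)+w_t$. Given the past and $x_t$, the noise $w_t$ has mean zero and variance at most one. The algorithm outputs $x_T\in\B_d$, and its simple regret is
\[
\sR_{\mathcal A}(T;A)=\sup_{f\in\mathcal F(A)}\E[f(x_T)].
\]
An algorithm is \emph{universal} if it depends on $d$ and $T$ but not on $A$. All lower bounds are for i.i.d.\ standard Gaussian noise.

Let $r$ be the rank of $A$, let $\Lambda$ be the $r\times r$ diagonal matrix of its nonzero eigenvalues, and let $\lambda$ be the smallest of them. Put $S=\Tr\Lambda^{-1/2}$, which is $\Tr A^{-1/2}$ with the pseudo-inverse convention. Theorem 2.1 of \cite{yu23} states that $T\inf_{\mathcal A}\sR_{\mathcal A}(T;A)\to S^2/2$ under Gaussian noise.

Let $\mathcal P_r$ be the set of polynomial maps $P:\R^r\to\R^r$ of degree at most two with $P(\B_r)\subseteq\B_r$, and let $DP$ denote the Jacobian. Define
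\begin{equation}\label{eq:gamma}
\Gamma(A)=\max\left\{\Tr\big(\Lambda^{-1/2}DP(z)\big):\ P\in\mathcal P_r,\ z\in\B_r,\ P(z)=0\right\}.
\end{equation}
Our first result shows that this quantity governs universal algorithms.

\begin{theorem}\label{thm:asym}
There is a universal algorithm $\mathcal A$ such that, for every nonzero PSD matrix $A$,
\begin{equation}\label{eq:asymup}
\limsup_{T\to\infty}T\,\sR_{\mathcal A}(T;A)\le\tfrac12\Gamma(A)^2 .
\end{equation}
Conversely, every universal algorithm $\mathcal A$ satisfies
\begin{equation}\label{eq:ae}
\limsup_{T\to\infty}T\,\sR_{\mathcal A}(T;A)\ge\tfrac12\Gamma(A)^2
\end{equation}
for Lebesgue-almost every positive definite $A$. For every nonzero PSD matrix $A$ and every neighborhood $\mathcal N$ of $A$ among PSD matrices of the same rank, it also satisfies
\begin{equation}\label{eq:local}
\liminf_{T\to\infty}T\sup_{A'\in\mathcal N}\sR_{\mathcal A}(T;A')\ge\tfrac12\Gamma(A)^2 .
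\end{equation}
\end{theorem}

The proof is in Section \ref{sec:asym}. An exceptional set in \eqref{eq:ae} is unavoidable, since an algorithm may guess one Hessian and happen to be right. The next result, proved in Section \ref{sec:value}, evaluates $\Gamma$.

\begin{theorem}\label{thm:value}
Let $\overline\Gamma=2S+(2\sqrt2-2)\lambda^{-1/2}$. Then
\[
\max\left\{2S,\ \sqrt2\,(S+\lambda^{-1/2}),\ \overline\Gamma-2\|A\|^{-1/2}\right\}\le\Gamma(A)\le\overline\Gamma .
\]
\end{theorem}

Thus $\overline\Gamma$ gives $\Gamma(A)$ exactly in rank one, and with relative error at most $1/r$ in general. The price of adaptation $\Gamma(A)^2/S^2$ lies in $[4,8]$. It equals $8$ in rank one and tends to $4$ as $S\sqrt\lambda\to\infty$.

\begin{corollary}\label{cor:four}
In every dimension, the smallest $c$ for which some universal algorithm satisfies $\limsup_{T}T\,\sR_{\mathcal A}(T;A)\le cS^2$ for all $A$ is $c=4$.
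\end{corollary}

Finally, we give the finite-sample characterization, which is proved in Section \ref{sec:finite}.

\begin{theorem}\label{thm:finite}
There are absolute constants $C_0,C,c>0$ with the following property. For each $\epsilon\in[1/\log T,1]$ there is a universal algorithm $\mathcal A_\epsilon$ such that, whenever
\begin{equation}\label{eq:burn}
T\ge\max\left\{C_0,\ \|A\|,\ rd^2(1+\lambda^{-2})(\log T)^{C_0}\right\},
\end{equation}
we have
\begin{equation}\label{eq:finup}
\sR_{\mathcal A_\epsilon}(T;A)\le(1+C\epsilon)\frac{\Gamma(A)^2}{2T}+\frac{C}{\epsilon^3}\cdot\frac{(d-r)^4}{\lambda^3T^2}.
\end{equation}
Conversely, under \eqref{eq:burn}, every algorithm, even one that knows the spectrum of $A$, satisfies
\begin{equation}\label{eq:finlow}
\sup_{U\ \mathrm{orthogonal}}\sR_{\mathcal A}(T;UAU\tp)\ge c\left(\frac{S^2}{T}+\frac{(d-r)^4}{\lambda^3T^2}\right).
\end{equation}
\end{theorem}

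For $\epsilon=1$ the two bounds match up to an absolute constant.

\begin{remark}
With a known Hessian, regret $S^2/T$ is achievable once $T\ge4d+2$ \cite[Section 3.2]{yu23}. With an unknown Hessian, within the range \eqref{eq:burn}, this order is achievable if and only if $T=\Omega((d-r)^4/(\lambda^3S^2))$. For $r=\lambda=1$, the two regrets can differ by a factor of $d^2$ up to logarithms. We do not characterize horizons below \eqref{eq:burn}.
\end{remark}

\section{Proof of Theorem \ref{thm:asym}}\label{sec:asym}

When $A$ is known, moving $x_0$ changes $f$ by an affine function. When $A$ can move as well, any quadratic that vanishes at $x_0$ can occur as the first-order change. A quadratic can be steeper than an affine function with the same bound on the ball, so the minimizer can move further without detection. We turn this observation into a lower bound, and then obtain a matching sampling scheme by duality.

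We record two facts first. Let $a_1\ge\dots\ge a_r$ be the eigenvalues of $\Lambda^{-1/2}$, and let $\sigma_k$ denote the $k$th largest singular value. The class $\mathcal P_r$ is closed under composition with orthogonal maps on either side. Von Neumann's trace inequality therefore gives
\begin{equation}\label{eq:sv}
\Gamma(A)=\max_{P,z}\ \sum_{k=1}^ra_k\,\sigma_k(DP(z)),
\end{equation}
with $P,z$ as in \eqref{eq:gamma}. In particular, changing the nonzero eigenvalues by factors $1+O(\delta)$ changes $\Gamma$ by a factor $1+O(\delta)$. We write $\Gamma_{\rm free}(A)$ for the same maximum without the constraint $P(z)=0$.

Next, interpolation gives $P(Rx)=\frac{R^2+R}2P(x)+\frac{R^2-R}2P(-x)-(R^2-1)P(0)$. Hence
\begin{equation}\label{eq:dilate}
P\in\mathcal P_r,\ R\ge1\quad\Longrightarrow\quad P(R\,\cdot)/(2R^2-1)\in\mathcal P_r .
\end{equation}

\subsection{An Information Inequality}

All our lower bounds use the following form of the van Trees inequality.

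\begin{proposition}\label{prop:vt}
Let $\theta\in\prod_{i=1}^m[-h_i,h_i]$ have density $\varphi(\theta)=\prod_ih_i^{-1}\cos^2(\pi\theta_i/2h_i)$. Suppose the objective $f_\theta(x)$ is smooth in $(\theta,x)$ and $|\nabla_\theta f_\theta(x)|^2\le M$ for all such $\theta$ and all $x\in\B_d$. Then for any $m\times m$ matrix $J$, any algorithm, and any bounded estimator $\hat\psi$,
\[
\E|\hat\psi-J\theta|^2\ge\frac{(\Tr J)^2}{MT+\pi^2\sum_ih_i^{-2}} .
\]
\end{proposition}
\begin{proof}
The sampling rule does not depend on $\theta$. So the $\theta$-gradient of the log joint density of $\theta$ and the history is
\[
s=\nabla\log\varphi(\theta)+\sum_{t<T}w_t\nabla_\theta f_\theta(x_t).
\]
The summands are orthogonal in $L^2$, which gives $\E|s|^2\le\pi^2\sum_ih_i^{-2}+MT$. Since $\varphi$ vanishes on the boundary of the box, integration by parts gives $\E[s\tp(\hat\psi-J\theta)]=\Tr J$. Apply the Cauchy--Schwarz inequality.
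\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proposition}\label{prop:density}
Let $\mathcal S$ be the space of symmetric matrices with range contained in that of $A$. If a measurable set $E\subseteq\mathcal S$ of PSD matrices has Lebesgue density one at $A$, then every universal algorithm satisfies
\[
\liminf_{T\to\infty}T\sup_{A'\in E}\sR_{\mathcal A}(T;A')\ge\tfrac12\Gamma(A)^2.
\]
\end{proposition}
\begin{proof}
The objectives involved depend only on the projection of $x$ to the range of $A$. We may therefore work in $\R^r$ with $A=\Lambda$. Fix $P\in\mathcal P_r$ and a zero $z$ of $P$ with $|z|<1$. By \eqref{eq:dilate}, $\gamma=\Tr(A^{-1/2}DP(z))$ can be taken arbitrarily close to $\Gamma(A)$. Write the components of $P$ as
\[
P_i(x)=g_i\tp(x-z)+\tfrac12(x-z)\tp Q_i(x-z),\qquad Q_i\in\mathcal S .
\]
Fix $L>0$ and draw $\theta\in\R^r$ as in Proposition \ref{prop:vt}, with $h_i=L/\sqrt T$. Independently draw $Z$ uniformly from the Frobenius ball of radius $T^{-1/2}$ in $\mathcal S$. Let $f_\theta$ have minimizer and Hessian
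\[
x_\theta=z-A^{-1}\sum_i\theta_ig_i,\qquad A_\theta=A+Z+\sum_i\theta_iQ_i .
\]
For large $T$ this is a valid instance. Uniformly in $\theta$, $Z$ and $x\in\B_r$,
\[
\partial_{\theta_i}f_\theta(x)=(x-x_\theta)\tp A_\theta A^{-1}g_i+\tfrac12(x-x_\theta)\tp Q_i(x-x_\theta)=P_i(x)+o(1).
\]
Thus $|\nabla_\theta f_\theta(x)|^2\le1+o(1)$.

Let $\hat x$ be the projection of $x_T$, in the norm $|\cdot|_A$, onto the convex set of possible values of $x_\theta$. We have $A^{1/2}(x_\theta-z)=J\theta$ with $\Tr J=-\gamma$. Proposition \ref{prop:vt}, applied conditionally on $Z$, gives
\begin{equation}\label{eq:vtuse}
T\,\E|\hat x-x_\theta|_A^2\ge\frac{\gamma^2}{1+\pi^2r/L^2+o(1)} .
\end{equation}
Given $\theta$, the matrix $A_\theta$ is uniform on a ball of radius $T^{-1/2}$ within distance $O(T^{-1/2})$ of $A$. The density assumption therefore yields $\mathbb P[A_\theta\notin E]\to0$. Since $T|\hat x-x_\theta|_A^2$ is bounded uniformly in $T$, this event contributes $o(1)$ to \eqref{eq:vtuse}. On its complement we use
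\[
|\hat x-x_\theta|_A^2\le|x_T-x_\theta|_A^2\le(2+o(1))f_\theta(x_T).
\]
So the left side of \eqref{eq:vtuse} is at most $(2+o(1))T\sup_{A'\in E}\sR_{\mathcal A}(T;A')+o(1)$. Let $T\to\infty$, then $L\to\infty$, then $\gamma\to\Gamma(A)$.
\end{proof}

Taking $E$ to be a small ball in $\mathcal S$ around $A$ proves \eqref{eq:local}. The positive definite matrices that violate \eqref{eq:ae} are covered by the countably many sets
\[
E_{c,T_0}=\left\{A\succ0:\ \tfrac12\Gamma(A)^2>c,\ \ T\,\sR_{\mathcal A}(T;A)\le c\text{ for all }T\ge T_0\right\},\qquad c\in\mathbb Q,\ T_0\in\mathbb N.
\]
These are measurable, because $\sR_{\mathcal A}(T;\cdot)$ is a supremum of continuous functions under Gaussian noise. By Proposition \ref{prop:density}, none of them contains one of its own density points. They are null by the Lebesgue density theorem, which proves \eqref{eq:ae}.

\subsection{The Matching Sampling Scheme}

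Inequality \eqref{eq:asymup} follows from Theorem \ref{thm:finite} with $\epsilon=1/\log T$. The sharp constant enters that theorem through the following rule for recovering a gradient from function values.

\begin{proposition}\label{prop:rule}
Let $\hat H$ be an $r\times r$ positive definite matrix, $\hat z\in\R^r$, and $R=\max\{1,|\hat z|\}$. There are at most $4r^3$ nodes $v_i\in\B_r$ and nonzero weights $\omega_i\in\R^r$ such that $\sum_i|\omega_i|\le(2R^2-1)\Gamma(\hat H)$ and
\begin{equation}\label{eq:rule}
\sum_i\omega_i\,p(v_i)=\hat H^{-1/2}\nabla p(\hat z)
\end{equation}
for all polynomials $p$ of degree at most two with $p(\hat z)=0$. With $\Gamma_{\rm free}$ in place of $\Gamma$, the condition $p(\hat z)=0$ can be dropped.
\end{proposition}
\begin{proof}
Consider the space of maps $P:\R^r\to\R^r$ of degree at most two that vanish at $\hat z$, with norm $\max_{\B_r}|P|$. By \eqref{eq:dilate}, the functional $P\mapsto\Tr(\hat H^{-1/2}DP(\hat z))$ has norm at most $(2R^2-1)\Gamma(\hat H)$.

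The functionals $P\mapsto u\tp P(v)$, for $|u|=1$ and $v\in\B_r$, form a compact symmetric set, and their maximum is the norm of $P$. Their convex hull is therefore the dual unit ball. The space has dimension at most $3r^3$, so Carath\'eodory's theorem gives
\[
\Tr(\hat H^{-1/2}DP(\hat z))=\sum_i\omega_i\tp P(v_i)
\]
with the stated bounds. Taking $P=p\cdot e$ for each coordinate vector $e$ gives \eqref{eq:rule}. For the last claim, use the space of all maps of degree at most two.
\end{proof}

We call the two versions the \emph{pinned} rule and the \emph{free} rule. Their defining conditions are semialgebraic, so they can be chosen measurably in $(\hat H,\hat z)$.

\section{Proof of Theorem \ref{thm:value}}\label{sec:value}

\begin{proposition}\label{prop:markov}
Let $p$ have degree at most two with $|p|\le1$ on $\B_r$, and let $z\in\B_r$. Then $|e\tp\nabla p(z)|\le2$ for every unit vector $e\perp z$, and $|\nabla p(z)|^2\le8(1+|p(z)|)$.
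\end{proposition}
\begin{proof}
The function $\phi\mapsto p(z\cos\phi+e\sin\phi)$ is a trigonometric polynomial of degree at most two, bounded by one. Bernstein's inequality bounds its derivative by two, which is the first claim.

For the second, assume $\nabla p(z)\neq0$ and let $e=\nabla p(z)/|\nabla p(z)|$. Write $z=se+m$ with $m\perp e$. If $|m|>|s|$, the projection of $e$ to $z^\perp$ has length $|m|/|z|\ge1/\sqrt2$. The first claim then gives $|\nabla p(z)|\le2\sqrt2$.

If $|m|\le|s|$, choose $e'=\pm e$ with $z\tp e'=-|s|$. Then $|z+e'|^2\le2s^2-2|s|+1\le1$, so $z+he'\in\B_r$ for $0<h\le1$. The coefficient of $h^2$ in $p(z+he')$ is $\frac12(p(e)+p(-e))-p(0)\in[-2,2]$. Hence
\[
|\nabla p(z)|\le\frac{1+|p(z)|}{h}+2h .
\]
Take $h^2=(1+|p(z)|)/2$.
\end{proof}

Apply the proposition to $u\tp P$ for all unit vectors $u$. The first claim bounds $DP(z)$ by $2$ on a hyperplane, so $\sigma_k(DP(z))\le2$ for $k\ge2$. The second gives $\sigma_1(DP(z))\le4$ in general, and $\sigma_1(DP(z))\le2\sqrt2$ when $P(z)=0$. Since $a_1=\lambda^{-1/2}$, equation \eqref{eq:sv} yields $\Gamma(A)\le\overline\Gamma$ and $\Gamma_{\rm free}(A)\le2S+2a_1$.

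For the lower bounds, fix a unit vector $e$ and consider $P(x)=2(e\tp x)x-e$. It belongs to $\mathcal P_r$ because $|P(x)|^2=1-4(e\tp x)^2(1-|x|^2)$. It vanishes at $e/\sqrt2$, where its Jacobian is $\sqrt2(I+ee\tp)$. Thus $\Gamma(A)\ge\sqrt2(S+a_1)$. Its Jacobian at $e$ is $2(I+ee\tp)$, and so
\begin{equation}\label{eq:free}
\Gamma_{\rm free}(A)=2S+2\lambda^{-1/2}.
\end{equation}

Next, for another unit vector $u$, consider
\[
P(x)=(|x|^2-1)u+2(e\tp x)(I-ee\tp)x .
\]
The two terms have norms at most $1-|x|^2$ and $|x|^2$ on $\B_r$, so $P\in\mathcal P_r$. Also $P(e)=0$ and $DP(e)=2ue\tp+2(I-ee\tp)$. For $u=e$ this is $2I$, which gives $\Gamma(A)\ge2S$. For $u\perp e$ its singular values are $2\sqrt2,2,\dots,2,0$, which gives $\Gamma(A)\ge\overline\Gamma-2a_r$. When $r=1$, this last bound follows from the earlier ones. Theorem \ref{thm:value} is proved.

\begin{proof}[Proof of Corollary \ref{cor:four}]
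The value $4$ is achievable because $\overline\Gamma\le2\sqrt2S$. For $c<4$, we have $\frac12\Gamma(A)^2\ge(S+a_1)^2>cS^2$ on a nonempty open set of positive definite matrices. Apply \eqref{eq:ae}.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

The new term comes from minimizers near the boundary of the ball. If a rank-one Hessian has its eigenvector misjudged by an angle $\delta$, a feasible point can miss the minimizing hyperplane by order $\delta^2$, at a cost of order $\lambda\delta^4$. We first show that this cost is unavoidable. To match it, the algorithm learns the range of $A$ roughly, and then finds one additional direction with high accuracy.

\subsection{Proof of the Lower Bound}

Choose coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ and $\lambda_r=\lambda$. First keep $A$ fixed and take $x_0=(\Lambda^{-1}\theta,0)$ with $h_k=\lambda_k/\sqrt r$. Then $x_0\in\B_d$ and $|\nabla_\theta f_\theta(x)|\le|x-x_0|\le2$. Proposition \ref{prop:vt} with $J=\Lambda^{-1/2}$ gives
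\begin{equation}\label{eq:low1}
\sR_{\mathcal A}(T;A)\ge\frac{S^2}{2(4T+\pi^2r^2\lambda^{-2})}.
\end{equation}

Now suppose $n=d-r\ge1$. Draw $\theta\in\R^n$ with $h_i=1/(2\sqrt n)$, and set
\[
u_\theta=\big(0,\dots,0,\sqrt{1-|\theta|^2},\theta\big)\in\R^d,\qquad
f_\theta(x)=\frac12\sum_{k<r}\lambda_k(e_k\tp x)^2+\frac\lambda2(1-u_\theta\tp x)^2,
\]
where $e_k$ are the coordinate vectors. This function has minimizer $u_\theta\in\B_d$, and its Hessian is a rotation of $A$. Since $\|D_\theta u_\theta\|^2\le4/3$, we have $|\nabla_\theta f_\theta|^2\le6\lambda^2$ on $\B_d$.

For $x\in\B_d$ we have $1-u_\theta\tp x\ge|x-u_\theta|^2/2$. So if $\hat\theta$ consists of the last $n$ coordinates of $x_T$, then $f_\theta(x_T)\ge\lambda|\hat\theta-\theta|^4/8$. Jensen's inequality and Proposition \ref{prop:vt} with $J=I$ give
\begin{equation}\label{eq:low2}
\sup_U\sR_{\mathcal A}(T;UAU\tp)\ge\frac\lambda8\left(\frac{n^2}{6\lambda^2T+40n^2}\right)^2 .
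\end{equation}
Condition \eqref{eq:burn} implies $\lambda^2T\ge d^2$. Hence \eqref{eq:low1} and \eqref{eq:low2} prove \eqref{eq:finlow}.

\subsection{Initial Subspace and Hessian Estimate}

For the upper bound, set
\[
\ell=2\lceil\log^2T\rceil+1,\quad n_0=\lfloor T/\ell^4\rfloor,\quad \eta_k=\ell^4d\sqrt{k/T},\quad \rho=\frac{d\sqrt r}{\lambda\sqrt T},\quad \nu=\frac{d-r}{\sqrt T}.
\]
From now on, $O(\cdot)$ hides absolute constants and $\tO(\cdot)$ also hides fixed powers of $\log T$. None of these depends on $C_0$. By \eqref{eq:burn}, $\rho\le(\log T)^{-C_0/2}$. We choose $C_0$ last, so large that $n_0\ge8\ell d^2$ and every $\tO(\sqrt\rho)$ factor below is at most $\epsilon/100$. Note that $\eta:=\eta_r=\tO(\rho\lambda)$, that $\nu\le\rho\lambda$, and that $T^{-1/2}\le\lambda^{-1/2}\le S\le r\lambda^{-1/2}$.

We say that a step succeeds \emph{with high probability} (w.h.p.) if it fails with probability at most $T^{-10}$, given any past in which the earlier steps succeeded. If a step is undefined or would exceed the budget, the algorithm outputs $0$.

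For $u,x\in\B_d$ we have
\begin{align*}
u\tp Ax&=f\big(\tfrac{u+x}2\big)+f\big(-\tfrac{u+x}2\big)-f\big(\tfrac{u-x}2\big)-f\big(\tfrac{x-u}2\big),\\
u\tp Ax_0&=\tfrac12\big(f(-u)-f(u)\big).
\end{align*}
Each left side thus has an unbiased \emph{measurement} that uses at most four queries and has variance at most four. Other vectors are handled by rescaling. To control heavy tails, we take medians of repeated estimates in the sense of Proposition \ref{prop:median}. The following result is proved in Appendix \ref{app:range}.

\begin{proposition}\label{prop:range}
With $O(\ell^3n_0)$ queries, a universal algorithm can find w.h.p.\ the rank $r$, orthonormal coordinates $x=(v,q)\in\R^r\times\R^{d-r}$, and a symmetric matrix $\hat H$ with the following properties. In these coordinates, the last $d-r$ rows of $A$ have operator norm at most $2\eta$, and the upper left $r\times r$ block $H$ satisfies $\|\hat H-H\|\le\eta$.
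\end{proposition}

It follows that $\|A-\operatorname{diag}(H,0)\|\le4\eta$. By Weyl's inequality, the eigenvalues of $H$ and $\hat H$ equal the nonzero eigenvalues of $A$ up to factors $1\pm\tO(\rho)$. The norms $|\cdot|_H$ and $|\cdot|_{\hat H}$ agree to the same accuracy. Let $\hat\lambda$ be the smallest eigenvalue of $\hat H$ and let $\hat S=\Tr\hat H^{-1/2}$.

Let $N$ be the lower left block of $A$ and put $K=NH^{-1}$. Then $\|N\|\le2\eta$ and $\|K\|=\tO(\rho)$. Since $A$ and $H$ have equal rank, the lower right block is $KHK\tp$, and the range of $A$ is $\{(v,Kv)\}$. Projecting $x_0$ to this range does not change $f$. We may thus write $x_0=(v^*,q^*)$ with $q^*=Kv^*$, and
\begin{equation}\label{eq:block}
f(v,q)=\tfrac12|v+K\tp q-z|_H^2,\qquad z=v^*+K\tp q^*,\qquad |z|\le1+\tO(\rho).
\end{equation}
For fixed $q$, the minimizer in $v$ is $z(q)=z-K\tp q$. If $r=d$, there is no $q$ and $z=x_0$.

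\subsection{Descent Stage}

We first turn the energy allocation of \cite{yu23} into a solver for linear systems in $H$.

\begin{proposition}\label{prop:solve}
Let $|v^\circ|\le10$. Suppose that for $|e|=1$ and $|v|\le10$, the quantity $e\tp H(v-v^\circ)$ has an unbiased measurement with $O(1)$ queries and variance $O(1)$. Then $O(\ell^2n_0)$ queries give a point $\hat v$ with $|\hat v|\le10$ and, w.h.p., $|\hat v-v^\circ|_H=\tO(S/\sqrt T)$.
\end{proposition}
\begin{proof}
Let $\hat a_k$ be the eigenvalues of $\hat H^{-1/2}$. Estimate $H(v-v^\circ)$ by averaging $\lceil n_0\hat a_k/\hat S\rceil$ measurements along the $k$th eigenvector. The mean squared error in $|\cdot|_{\hat H^{-1}}$ is $O(\hat S^2/n_0)$. The median $g$ of $\ell$ such estimates therefore has error $\tO(S/\sqrt T)$ in that norm, except with probability $2^{-\ell}$.

Replace $v$ by the $|\cdot|_{\hat H}$-projection $v'$ of $v-\hat H^{-1}g$ onto $10\B_r$. Since $\|I-\hat H^{-1/2}H\hat H^{-1/2}\|\le1/2$,
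\[
|v'-v^\circ|_{\hat H}\le\tfrac12|v-v^\circ|_{\hat H}+\tO(S/\sqrt T).
\]
Start from $0$, where the error is $O(\sqrt T)$, and take $\ell$ steps. The remaining initial error is $O(2^{-\ell}\sqrt T)\le S/\sqrt T$.
\end{proof}

The solver applies to $v^\circ=z(q)$ for any given $|q|\le1$, because $H(v-z(q))$ is the first block of $A((v,q)-x_0)$. It also applies to $v^\circ=\hat\lambda H^{-1}c$ for any given $|c|\le3$, where the residual is $Hv-\hat\lambda c$.

The point $(z,0)$ minimizes $f$ but may lie outside the ball. The next proposition finds one direction in the $q$ coordinates that nearly repairs this.

\begin{proposition}\label{prop:dir}
Let $r<d$. With $O(\ell^3n_0)+\epsilon T/4$ queries one can find a unit vector $u\in\R^{d-r}$ with the following property. W.h.p., there is a pair $(v,t)\in\R^r\times\R$ with $|v|^2+t^2\le1$, $|t|\le\|K\|$, and
\begin{equation}\label{eq:dir}
|v+tK\tp u-z|_H\le O\big((\zeta^2+\nu^2)\lambda^{-3/2}\big)+\epsilon S/\sqrt T ,
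\end{equation}
where $\zeta$ is a random variable with $\E\zeta^4=O(\nu^4/\epsilon^2)$.
\end{proposition}
\begin{proof}
Let $b^*=H^{-1}v^*$, so that $q^*=Nb^*$. We approximate $b^*$ and then measure its product with $N$.

\emph{Approximating $b^*$.} Start from $b_0=0$ and repeat the following for $i=0,\dots,\ell-1$.
\begin{enumerate}
\item Estimate $Nb_i$ by spreading $n_0$ queries evenly over its $d-r$ coordinates. Let $q_i$ be the median of $\ell$ such estimates. W.h.p., $|q_i-Nb_i|=\tO(\nu)|b_i|$.
\item Let $c_i$ be the solver's estimate of $z(q_i)$.
\item Let $\hat\lambda b_{i+1}$ be the solver's estimate of $\hat\lambda H^{-1}c_i$.
\end{enumerate}
The solver applies in each case: $|b_i|\le10/\hat\lambda$ gives $|q_i|=\tO(\rho)$, and then $|c_i|\le1+\tO(\rho)$.

Since $z(q_i)=v^*+K\tp(q^*-q_i)$, the solver's guarantees give
\begin{align*}
|b_{i+1}-b^*|&\le\|H^{-1}K\tp\|\,|q_i-q^*|+\tO(S\lambda^{-3/2}T^{-1/2}),\\
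|q_i-q^*|&\le2\eta|b_i-b^*|+\tO(\nu)\big(|b^*|+|b_i-b^*|\big).
\end{align*}
Here $\|H^{-1}K\tp\|=\tO(\rho/\lambda)$, so the recursion contracts by a factor $\tO(\rho^2)\le1/2$. The initial error contributes $2^{-\ell}|b^*|\le S\lambda^{-3/2}T^{-1/2}$, as $|b^*|\le2/\lambda$ and $\lambda\le T$. Therefore
\begin{equation}\label{eq:b}
|b_\ell-b^*|\le\alpha|b^*|+\beta,\qquad \alpha=\tO(\rho\nu/\lambda),\qquad\beta=\tO(S\lambda^{-3/2}T^{-1/2}).
\end{equation}
In particular, $\alpha\le1$ and $2\eta\alpha\le\nu$.

\emph{Choosing $u$.} Let $\tilde q$ be the median of five estimates of $Nb_\ell$, each using at most $\epsilon T/20$ evenly spread queries. By Proposition \ref{prop:median}, $|\tilde q-Nb_\ell|\le\zeta|b_\ell|$ with $\E\zeta^4=O(\nu^4/\epsilon^2)$. Choose a unit vector $u$ whose span contains $\tilde q$.

If $b^*=0$, then $z=0$ and $(v,t)=(0,0)$ works. Assume otherwise. Put $t=u\tp q^*$, so that $|t|\le\|K\|$, and let $\Delta=q^*-tu$. Then
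\[
|\Delta|\le\min\{2\eta|b^*|,\ |\tilde q-q^*|\}.
\]
If $\beta\le|b^*|$, then \eqref{eq:b} gives $|b_\ell|\le3|b^*|$ and $|\Delta|\le(3\zeta+\nu)|b^*|+2\eta\beta$. If $\beta>|b^*|$, then $|\Delta|^2\le4\eta^2\beta|b^*|$. In both cases,
\begin{equation}\label{eq:Delta}
|\Delta|^2/|b^*|\le2(3\zeta+\nu)^2|b^*|+8\eta^2\beta .
\end{equation}

\emph{Restoring feasibility.} Let $v'=z(tu)=v^*+K\tp\Delta$. Using $Kv^*=q^*$ and $\Delta\tp q^*=|\Delta|^2$, we obtain
\[
|v'|^2+t^2=|x_0|^2+|\Delta|^2+|K\tp\Delta|^2\le1+2|\Delta|^2 .
\]
Set $v=v'-\mu b^*$ with $\mu=2|\Delta|^2/|b^*|_H^2$. The bound $|\Delta|\le2\eta|b^*|$ gives $\mu=\tO(\rho^2\lambda)$ and $|\Delta\tp Kb^*|=\tO(\rho^2)|b^*|_H^2$. Consequently,
\[
\mu|b^*|^2\le\tfrac12|b^*|_H^2,\qquad (v')\tp b^*=|b^*|_H^2+\Delta\tp Kb^*\ge\tfrac34|b^*|_H^2 .
\]
Hence $|v|^2\le|v'|^2-\mu|b^*|_H^2=|v'|^2-2|\Delta|^2$, and $|v|^2+t^2\le1$. Finally,
\[
|v+tK\tp u-z|_H=\mu|b^*|_H=O(\lambda^{-1/2})\,|\Delta|^2/|b^*| .
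\]
Now \eqref{eq:dir} follows from \eqref{eq:Delta}, since $|b^*|\le2/\lambda$ and $\eta^2\beta\lambda^{-1/2}=\tO(\rho^2)S/\sqrt T$.
\end{proof}

Algorithm \ref{alg:main} combines these procedures with one Newton step, which receives most of the budget when $\epsilon$ is small. If $r=d$, we skip line 3 and fix $t=0$.

\begin{algorithm}[ht]
\caption{Universal algorithm $\mathcal A_\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\State Find $r$, the coordinates $(v,q)$, and $\hat H$ by Proposition \ref{prop:range}.
\State Let $\hat z$ be the solver's estimate of $z=z(0)$.
\State Find $u$ by Proposition \ref{prop:dir}. Let $\hat k$ be $\hat z$ minus the solver's estimate of $z(u)$.
\State Let $(v_i,\omega_i)$ be the free rule for $(\hat H,\hat z)$ if $\hat\lambda^{-1/2}\le\epsilon\hat S$, and the pinned rule otherwise.
\State Set $\gamma=\sum_i|\omega_i|$ and $T_1=(1-\epsilon/2)T$.
\State Let $\bar y_i$ be the average of $\lceil T_1|\omega_i|/\gamma\rceil$ new samples at $(v_i,0)$.
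\State Set $\tilde z=\hat z-\hat H^{-1/2}\sum_i\omega_i\bar y_i$ and $\tau=\big(d\sqrt r/(\hat\lambda\sqrt T)\big)^{1/2}$.
\State \Return $x_T=(v,tu)$, where $(v,t)$ minimizes $|v+t\hat k-\tilde z|_{\hat H}$ subject to $|v|^2+t^2\le1$ and $|t|\le\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The algorithm uses at most $O(T/\ell)+\epsilon T/4+T_1+4r^3<T$ queries. Let $\mathcal G$ be the event that all high-probability steps succeed. There are at most $T$ of them, and $f\le2\|A\|\le2T$ on $\B_d$. So the complement of $\mathcal G$ contributes at most $2T^{-8}\le\epsilon S^2/T$ to the regret. The event $\mathcal G$ is determined by the end of line 3. Condition on that history and assume $\mathcal G$ holds.

We first bound the error of the Newton step. We have $|\hat z-z|_H=\tO(S/\sqrt T)$, and hence $|\hat z|\le1+\tO(\rho)$. If the free rule is selected, then \eqref{eq:free} and Theorem \ref{thm:value} give $\Gamma_{\rm free}(\hat H)\le2(1+\epsilon)\hat S\le(1+\epsilon)\Gamma(\hat H)$. For either rule, Proposition \ref{prop:rule} and \eqref{eq:sv} thus give
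\[
\gamma\le(1+O(\epsilon))\Gamma(A).
\]
Apply \eqref{eq:rule} to $p(v)=f(v,0)-f(\hat z,0)$. This yields
\[
\hat H^{1/2}(\tilde z-z)=\hat H^{-1/2}(\hat H-H)(\hat z-z)-f(\hat z,0)\sum_i\omega_i-\sum_i\omega_i\big(\bar y_i-f(v_i,0)\big).
\]
The first term has norm $\tO(\rho)S/\sqrt T$. The second vanishes for the free rule, as $p=1$ in \eqref{eq:rule} shows. The pinned rule is used only when $S^2=O(1/(\epsilon^2\lambda))=\tO(1/\lambda)$. In that case
\[
f(\hat z,0)=\tO(S^2/T)=\tO(\rho)/\sqrt T,
\]
so the second term has norm at most $\epsilon\gamma/\sqrt T$. The third term has mean square at most $\sum_i|\omega_i|^2\gamma/(T_1|\omega_i|)=\gamma^2/T_1$. Conditionally on the history, we conclude that
\begin{equation}\label{eq:newton}
\big(\E|\tilde z-z|_{\hat H}^2\big)^{1/2}\le(1+O(\epsilon))\Gamma(A)/\sqrt T .
\end{equation}

It remains to account for line 8. That line projects $\tilde z$, in $|\cdot|_{\hat H}$, onto the convex set
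\[
\mathcal C=\{v+t\hat k:\ |v|^2+t^2\le1,\ |t|\le\tau\}.
\]
Projection is nonexpansive, so the projected point lies within $|\tilde z-z|_{\hat H}+\operatorname{dist}_{\hat H}(z,\mathcal C)$ of $z$. If $r=d$, then $z\in\mathcal C$. Otherwise, $\tau=\Theta(\sqrt\rho)\ge\|K\|$, so the pair in Proposition \ref{prop:dir} is feasible. Moreover, $K\tp u=z(0)-z(u)$, and so
\[
\tau|\hat k-K\tp u|_H=\tO(\sqrt\rho)S/\sqrt T\le\epsilon S/\sqrt T .
\]
We use this bound once to pass from \eqref{eq:dir} to $\operatorname{dist}_{\hat H}(z,\mathcal C)$, and once to pass from the projected point to \eqref{eq:block}. The result is
\[
\sqrt{2f(x_T)}\le(1+\epsilon)|\tilde z-z|_{\hat H}+O\big(\epsilon S/\sqrt T\big)+O\big((\zeta^2+\nu^2)\lambda^{-3/2}\big),
\]
with $\zeta=\nu=0$ if $r=d$. By Minkowski's inequality, \eqref{eq:newton}, and $S\le\Gamma(A)$,
\[
\big(\E[2f(x_T)\mathbf 1_{\mathcal G}]\big)^{1/2}\le(1+O(\epsilon))\frac{\Gamma(A)}{\sqrt T}+O\left(\frac{\nu^2}{\epsilon\lambda^{3/2}}\right).
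\]
Squaring with $(a+b)^2\le(1+\epsilon)a^2+2b^2/\epsilon$ proves \eqref{eq:finup}. \qed

\begin{remark}
Suppose $f$ also carries an unknown additive constant, and regret is measured by $f(x_T)-\min f$. Then Theorems \ref{thm:asym} and \ref{thm:finite} hold with $\Gamma_{\rm free}$ in place of $\Gamma$, so the sharp constant is $2(S+\lambda^{-1/2})^2$. For the upper bound, always select the free rule; no other step is affected by the constant. For the lower bound, allow $P(z)\ne0$ in Proposition \ref{prop:density} and add $\theta\tp P(z)$ to $f_\theta$.
\end{remark}

\appendix

\section{Medians and Truncation}

The first device is standard \cite{ny,hsu}. For odd $m$, a \emph{median} of points $Z_1,\dots,Z_m$ in a normed space is a point $Z_i$ that minimizes the median of its distances to $Z_1,\dots,Z_m$.

\begin{proposition}\label{prop:median}
Suppose each $Z_i$ estimates $\mu$ with mean squared error at most $\sigma^2$, given the preceding estimates. Then the error of the median exceeds $3t\sigma$ with probability at most $2^mt^{-(m+1)}$. In particular, for $m=\ell$ the error is at most $12\sigma$ except with probability $2^{-\ell}$. For $m=5$, its fourth moment is $O(\sigma^4)$.
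\end{proposition}
\begin{proof}
By Chebyshev's inequality and a union bound over subsets of size $(m+1)/2$, a majority of the points lie within $t\sigma$ of $\mu$, except with the stated probability. Each of these has median distance at most $2t\sigma$. So a majority of the points lie within $2t\sigma$ of the selected one. The two majorities intersect. The last two claims follow by taking $t=4$ and by integrating the tail.
\end{proof}

\begin{proposition}\label{prop:matrix}
Given a $d\times k$ matrix $X$ with orthonormal columns, $n_0$ queries suffice to find $Y$ with $\|Y-AX\|\le\eta_k$ w.h.p.
\end{proposition}
\begin{proof}
Let $m=\lfloor n_0/(8dk)\rfloor\ge\ell$ and $L=\sqrt{md}\ge48$. First, for each entry $\mu$ of $AX$, take the median $c$ of $\ell$ measurements. Except with probability $dk2^{-\ell}$, all entries satisfy $|c-\mu|\le24$. Then form each entry of $Y$ by averaging $m$ further measurements, clipped to $[c-L,c+L]$.

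This interval contains $[\mu-L/2,\mu+L/2]$. So each clipped measurement has conditional variance at most $4$ and conditional bias at most $8/L$. The matrix of averaged biases has Frobenius norm at most $8\sqrt{d/m}$.

The rest of $Y-AX$ is a matrix martingale whose increments have one nonzero entry each. They have norm at most $R=2\sqrt{d/m}$. The row and column predictable quadratic variations are diagonal, with norm at most $\sigma^2=4d/m$. Under these conditions, the rectangular Freedman inequality \cite[Corollary 1.3]{tropp} states that the martingale has norm at least $s$ with probability at most
\[
(d+k)\exp\left(-\frac{s^2/2}{\sigma^2+Rs/3}\right).
\]
For $s=\ell\sqrt{d/m}$ this is at most $2de^{-\ell/2}$. Finally, $(\ell+8)\sqrt{d/m}=O(\ell^3d\sqrt{k/T})\le\eta_k$.
\end{proof}

\section{Proof of Proposition \ref{prop:range}}\label{app:range}

\paragraph{Power iterations.}
Let $W_1=\R^d$. For $j=1,\dots,d$, perform the following round unless $W_j=\{0\}$. Make $\ell$ runs, each starting from a uniformly random unit vector of $W_j$ and taking $\ell-1$ steps. A step estimates $Ax$ with at most $n_0/j$ queries spread evenly over its coordinates, projects the estimate to $W_j$, and normalizes it. If the projection is zero, keep $x$. Let $W_{j+1}$ be the subspace of $W_j$ orthogonal to all iterates of the round. In total this uses $O(\ell^3n_0)$ queries, and $W_{d+1}=\{0\}$.

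Let $M_j$ be the compression of $A$ to $W_j$. Suppose $j\le2r\ell$ and $\mu=\|M_j\|\ge\lambda/2$. We claim that w.h.p.\ some iterate $x$ of round $j$ satisfies
\begin{equation}\label{eq:ray}
x\tp M_jx\ge\mu/16 .
\end{equation}
Let $e$ be a top unit eigenvector of $M_j$. The error $\xi$ in each estimate of $Ax$ has conditional mean zero and covariance at most $\sigma^2I$, with $\sigma^2=O(dj/n_0)$. In particular, $\sigma\sqrt{\ell d}=\tO(\rho\lambda)\le\mu/48$. By Chebyshev's inequality, with probability at least $7/9$, all steps of a run satisfy
\[
|\xi|\le3\sigma\sqrt{\ell d}\le\frac{\mu}{16},\qquad |e\tp\xi|\le3\sigma\sqrt\ell\le\frac{\mu}{16\sqrt d}.
\]
The uniform starting vector has $|e\tp x|\ge1/(4\sqrt d)$ with probability at least $3/4$. On these two events, as long as $|M_jx|\le\mu/4$, the next iterate $x'$ satisfies
\[
|e\tp x'|\ge\frac{(3\mu/4)\,|e\tp x|}{5\mu/16}\ge2|e\tp x| .
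\]
This cannot continue for $\ell-1$ steps. So some iterate has $|M_jx|>\mu/4$, which implies \eqref{eq:ray} because $M_j^2\preceq\mu M_j$. Each run succeeds with conditional probability at least $1/2$, and the claim follows.

\paragraph{Counting the rounds.}
Put $D_j=\det(I+M_j/\lambda)\ge1$. Compressing a matrix $G\succeq I$ to the hyperplane orthogonal to a unit vector $x$ multiplies its determinant by $x\tp G^{-1}x\le1$. A round satisfying \eqref{eq:ray} therefore gives
\[
\frac{D_{j+1}}{D_j}\le x\tp(I+M_j/\lambda)^{-1}x\le1-\frac{x\tp M_jx}{\lambda+\mu}\le\frac{47}{48}.
\]
By \eqref{eq:burn}, $D_1\le(1+\|A\|/\lambda)^r\le T^{2r}$. So there are at most $96r\log T<r\ell$ such rounds.

Let $\mathcal J$ consist of $d$ and the powers of two below $d$. Let $j^*$ be its smallest element that is at least $\min\{r\ell,d\}$. Then $j^*\le2r\ell$. Since $\|M_j\|$ is nonincreasing, $\|M_{j^*+1}\|<\lambda/2$.

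Let $X_j$ be an orthonormal basis of $W_{j+1}^\perp$, with $k_j\le j\ell^2$ columns, and let $U$ be an orthonormal basis of the range of $A$. Since $A\succeq\lambda UU\tp$, the projection of $U$ to $W_{j^*+1}$ has squared operator norm below $1/2$. Hence $\sigma_r(U\tp X_{j^*})\ge1/\sqrt2$, and
\begin{equation}\label{eq:jstar}
\sigma_r(AX_{j^*})\ge\lambda/\sqrt2,\qquad \eta_{k_{j^*}}=\tO(\rho\lambda).
\end{equation}

\paragraph{Selecting the rank and the coordinates.}
For each $j\in\mathcal J$, obtain an estimate $Y_j$ of $AX_j$ from Proposition \ref{prop:matrix}, and count its singular values above $\eta_{k_j}$. By Weyl's inequality every count is at most $r$, and by \eqref{eq:jstar} the count at $j^*$ equals $r$. The largest count thus identifies $r$.

Among the indices with count $r$, choose $j$ to minimize $\eta_{k_j}/\sigma_r(Y_j)$. Let $X$ consist of the top $r$ left singular vectors of $Y_j$. Since $\|(I-UU\tp)Y_j\|\le\eta_{k_j}$, comparison with $j^*$ gives
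\[
\|(I-UU\tp)X\|\le\eta_{k_j}/\sigma_r(Y_j)=\tO(\rho).
\]
Hence $\sigma_r(U\tp X)\ge1/2$.

Apply Proposition \ref{prop:matrix} again to get $Y$ with $\|Y-AX\|\le\eta$. Choose an orthogonal matrix $(V,V_\perp)$ such that the span of the $r$ columns of $V$ contains the columns of $Y$. Then $\|V_\perp\tp AU(U\tp X)\|=\|V_\perp\tp AX\|\le\eta$, so
\[
\|V_\perp\tp A\|=\|V_\perp\tp AU\|\le2\eta .
\]
These are the required coordinates. Finally, obtain $Y'$ with $\|Y'-AV\|\le\eta$, and let $\hat H$ be the symmetric part of $V\tp Y'$. Then $\|\hat H-V\tp AV\|\le\eta$. \qed

\end{document}
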